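# A Logarithmic Gap between the de Almeida–Thouless Condition and the Stability of VAMP for Log-Concave Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Takahashi and Kabashima identified the microscopic instability of mismatched vector approximate message passing (VAMP) with the de Almeida–Thouless (AT) instability $\Lambda>1$, where $\Lambda$ is the AT index. We determine how far this is from a complete test of local stability. For the Lasso with a random row-orthogonal matrix and measurement ratio $\delta\le1/2$, the index is below one. Nevertheless, with high probability, the spectral radius $r$ of the VAMP Jacobian satisfies $\sqrt r=\sqrt{2\Lambda\log(1/\delta)}+O(1)$ at every nondegenerate fixed point, for every data vector. For a fixed actual prior with finite, nonzero second moment, stability is lost at $\Lambda=(1+o(1))/(2\log(1/\delta))$ as $\delta\to0$. We also prove that this example is extremal. For rotationally invariant matrices and log-concave postulated models at any temperature, $r=O(\log(1/m))$, where $m$ is the distance of the mean denoiser slopes from $\{0,1\}$ and is bounded below independently of the system size. For a Gaussian postulated channel and small mean slope, we obtain the sharp leading constant and the sharp amount of damping needed for local stability.

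## I. Introduction

VAMP [2], [3] is an iterative inference method for generalized linear models with rotationally invariant measurement matrices. Takahashi and Kabashima [1] studied it when the postulated model differs from the one that generates the data. By a statistical mechanics calculation, they found that each iteration multiplies the variance of a random perturbation of a fixed point by a factor $\Lambda$. They also found that $\Lambda=1$ is the critical condition for replica symmetry breaking. It is natural to ask whether the converse holds, that is, whether $\Lambda<1$ makes the fixed point stable.

We show that the converse fails by an unbounded factor in the model of the first experiment of [1]. For the Lasso with $M$ measurements and $N$ unknowns, the AT condition permits up to $M$ selected variables. At small $M/N$, VAMP already loses stability at about $M/(2\log(N/M))$ selected variables. We then prove a logarithmic upper bound on the instability for log-concave postulated models, which the example attains. All results concern the Jacobian of the finite-dimensional algorithm, including its precision updates. They do not assume state evolution (SE).

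Section II describes the models and Section III recalls the algorithm. Section IV presents the example, the upper bound, and their consequence for damping. Section V summarizes the results and their limits. The longer proofs are in the appendices.

### A. Additional related works

The link between message passing and the AT condition goes back to [4], [5]. For AMP applied to the Lasso, the corresponding criterion asks for fewer selected variables than measurements; see [6] for a recent use.

For convex penalties, [7], [8] analyze VAMP with frozen precisions through Lipschitz constants, and [8] enforces convergence by adding a ridge term. When the strong convexity is weak, those constants are of order $1/m$. Our bound is of order $\log(1/m)$. It is local, but it covers adaptive precisions and posterior means.

Failures of undamped VAMP are known in practice [9]. The recent work [10] computes a loop Jacobian and examines its spectrum numerically for ill-conditioned matrices. For AMP, [11], [12] trace instabilities to a nonzero mean or a spread spectrum of the matrix. Our example has neither feature. We are not aware of an earlier sharp estimate of the instability in terms of $\Lambda$, $\delta$ or $m$.

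Our tools are established ones: the moment-matching form of VAMP [7], [13], the improved Poincaré argument of [14], restricted isometry estimates as in [15], and a bound of Gluskin's type for random subspaces [16].

## II. Setup

Let $A=UDV^\top\in\mathbb R^{M\times N}$, where $D$ is deterministic and rectangular diagonal, and $U,V$ are independent Haar orthogonal matrices. We call $A$ *row-orthogonal* if $AA^\top=I$. The ratio $\delta=M/N$ is held fixed. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$.

In the *actual* model, $x_0$ has i.i.d. entries and is independent of $A$, and $y$ is generated entrywise from $Ax_0$. Several results hold for all $y$ simultaneously and need no actual model.

The *postulated* distribution is proportional to
$$
\prod_{i}p_{x_0}(x_i)^\beta\prod_\mu p_{y|z}\big(y_\mu\,|\,(Ax)_\mu\big)^\beta ,\qquad 0<\beta\le\infty,
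$$
where $\beta=\infty$ means maximum a posteriori estimation. We assume throughout that $p_{x_0}$ and every $p_{y|z}(y|\cdot)$ are log-concave.

The *Gaussian channel* is $p_{y|z}\propto e^{-(y-z)^2/2}$. The *Lasso model* combines it with $p_{x_0}\propto e^{-\gamma|x|}$, $\gamma>0$, and $\beta=\infty$. The first experiment of [1] uses the Lasso model, a row-orthogonal $A$, a Bernoulli–Gauss signal, and $y=\operatorname{sign}(Ax_0)$.

We write $\langle\cdot\rangle$ for an average over coordinates, $\|\cdot\|$ for the Euclidean or operator norm, and $I_S$ for the projection onto the coordinates in $S$. The letters $C,c$ denote positive absolute constants that may change between occurrences.

## III. Vector approximate message passing

For $b\in\{x,z\}$, let $n_x=N$ and $n_z=M$. The denoiser $g_{1b}(h,\hat Q)$ acts entrywise. It returns the mean of the density proportional to
$$e^{\beta(hv-\hat Qv^2/2)}p(v)^\beta,$$
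where $p$ is the postulated prior or likelihood. For $\beta=\infty$ it returns the mode. One iteration of Algorithm 1 of [1] has four steps.

1. *Factorized part:* $\hat b_1=g_{1b}(h_{1b},\hat Q_{1b})$ and $\chi_{1b}=\langle g_{1b}'\rangle$.
2. *Message passing:* $h_{2b}=\hat b_1/\chi_{1b}-h_{1b}$ and $\hat Q_{2b}=1/\chi_{1b}-\hat Q_{1b}$.
3. *Gaussian part:* with $K=\hat Q_{2x}I+\hat Q_{2z}A^\top A$,
$$
\hat x_2=K^{-1}(h_{2x}+A^\top h_{2z}),\quad \hat z_2=A\hat x_2,\quad
\chi_{2x}=\tfrac1N\operatorname{tr}K^{-1},\quad \chi_{2z}=\tfrac1M\operatorname{tr}AK^{-1}A^\top .
$$
4. *Message passing:* $h_{1b}\leftarrow\hat b_2/\chi_{2b}-h_{2b}$ and $\hat Q_{1b}\leftarrow1/\chi_{2b}-\hat Q_{2b}$.

At a fixed point, $\hat b_1=\hat b_2=\hat b$ and $\chi_{1b}=\chi_{2b}=\chi_b$. We call the fixed point *regular* if all four precisions $\hat Q$ are positive and the denoisers are $C^2$ near it. The smoothness is automatic for $\beta<\infty$.

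Let $J$ be the Jacobian of one iteration with respect to $(h_{1b},\hat Q_{1b})_{b}$, and let $r$ be its spectral radius. The fixed point is locally attracting if $r<1$ and unstable if $r>1$. Define the mean slopes and their distances from $\{0,1\}$ by
$$
\alpha_b=\hat Q_{1b}\chi_b=1-\hat Q_{2b}\chi_b,\qquad m_b=\min(\alpha_b,1-\alpha_b),\qquad m=\min(m_x,m_z).
$$
We abbreviate $\alpha=\alpha_x$.

For the Gaussian channel, step 2 always returns $(h_{2z},\hat Q_{2z})=(y,1)$. The growth factor of [1, Appendix D], evaluated with empirical averages, then reduces to
$$
\Lambda=\Big(\frac{\operatorname{tr}K^{-2}}{N\chi_x^2}-1\Big)\Big(\frac{\langle (g_{1x}')^2\rangle}{\chi_x^2}-1\Big). \tag{1}
$$

## IV. Analysis

### A. Linearization

We represent $J$ on $\bigoplus_b(\mathbb R^{n_b}\oplus\mathbb R)$. The summands $\mathbb R^{n_b}$ form the *mean sector*, and the two scalar summands form the *variance sector*. Superscripts $(1)$ and $(2)$ denote the corresponding principal submatrices. Let $\boldsymbol\alpha$ act as $\alpha_b$ on block $b$.

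**Lemma 1.** *At a regular fixed point, $J$ has the same eigenvalues as $XG$, where*
$$
X=\Pi-(I-\boldsymbol\alpha),\qquad G=\boldsymbol\alpha^{-1}(I-\boldsymbol\alpha)^{-1}(E-\boldsymbol\alpha),
$$
*and the symmetric matrices $E,\Pi$ have the following properties.*

1. *$E=E_x\oplus E_z$ and $0\preceq E\preceq I$. Each $E_b^{(1)}$ is diagonal with trace $n_b\alpha_b$. If $\alpha_b>1/2$, then $1-E_b^{(2)}\le Cm_b\log(1/m_b)$.*
2. *For $\beta=\infty$, $E_b=\operatorname{diag}(e)\oplus\langle e^2\rangle/\alpha_b$ with $e=\hat Q_{1b}g_{1b}'$. For the Gaussian channel, $E_z=\alpha_zI$.*
3. *$\Pi=\Pi^{(1)}\oplus\Pi^{(2)}$, where $\Pi^{(1)}$ is the orthogonal projection onto $\{(\hat Q_{2x}^{1/2}x,\hat Q_{2z}^{1/2}Ax):x\in\mathbb R^N\}$. Moreover,*
$$
\operatorname{tr}\Pi^{(1)}_{bb}=n_b(1-\alpha_b),\qquad
\Pi^{(2)}_{bb'}=\frac{\|\Pi^{(1)}_{bb'}\|_F^2}{\big(\operatorname{tr}\Pi^{(1)}_{bb}\,\operatorname{tr}\Pi^{(1)}_{b'b'}\big)^{1/2}} .
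$$

The proof is in Appendix A.

For the Gaussian channel, $G_z=0$, so only the $x$ block contributes nonzero eigenvalues. In that case we drop the subscript $x$ and write this block as
$$
(\alpha-T)G,\qquad G=\frac{E-\alpha}{\alpha(1-\alpha)},\qquad T=T^{(1)}\oplus\tau,\qquad T^{(1)}=A^\top AK^{-1}. \tag{2}
$$
The eigenvalues $t_i\in[0,1)$ of $T^{(1)}$ have mean $\alpha$, and
$$\tau=\langle t(1-t)\rangle/(1-\alpha)\in(0,\alpha].$$

**Lemma 2.** *Assume the Gaussian channel and $\alpha\le1/2$. Assume also that every set of $\operatorname{rank}A$ columns of $A$ is linearly independent, which holds almost surely. Then every eigenvalue of $J$ of modulus at least one is real and negative.*

*For $u>\alpha/(1-\alpha)$, the number $-u$ is an eigenvalue of $J$ if and only if $\alpha$ is an eigenvalue of $E^{1/2}\varphi_u(T)E^{1/2}$, where*
$$
\varphi_u(t)=\frac{t-\alpha}{t-\alpha+(1-\alpha)u}.
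$$

*Proof.* Suppose $v\ne0$, $w=Gv$ and $\mu v=(\alpha-T)w$. Put $a=\alpha(1-\alpha)$ and $p=v^*w$. Both $p$ and $\mu p=w^*(\alpha-T)w$ are real. From $Ev=\alpha v+aw$ and $Tw=\alpha w-\mu v$ we obtain
$$
\begin{aligned}
0\le a^{-1}v^*E(I-E)v&=\|v\|^2+(1-2\alpha)p-a\|w\|^2,\\
0\le w^*T(I-T)w&=a\|w\|^2-(1-2\alpha)p\operatorname{Re}\mu-|\mu|^2\|v\|^2 .
\end{aligned}
$$
Their sum is
$$
0\le(1-|\mu|^2)\|v\|^2+(1-2\alpha)(1-\operatorname{Re}\mu)p. \tag{3}
$$
If $\mu$ is not real, then $p=0$, so $|\mu|\le1$. Since $p\ge-\|v\|^2/(1-\alpha)$, inequality (3) also excludes real $\mu>1$.

It remains to exclude $\mu=1$ and nonreal $\mu$ of modulus one. In both cases (3) is an equality, so $Tw=0$. Then $Gv=(\mu/\alpha)v$, so $\mu$ is real and hence equals one. It follows that $Ev=v$ and $v\in\ker A\oplus0$. Thus $v$ is supported where the diagonal of $E^{(1)}$ equals one. There are at most $\alpha N=\operatorname{tr}T^{(1)}<\operatorname{rank}A$ such coordinates, which contradicts the independence of the columns.

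Finally, $(\alpha-T)Gv=-uv$ rearranges to
$$(T-\alpha)Ev=\alpha\big(T-\alpha+(1-\alpha)u\big)v,$$
that is, $\varphi_u(T)Ev=\alpha v$. ∎

The matrix $E$ depends on $A$ through the fixed point. We therefore need estimates that hold for all coordinate sets at once. Write $L=\log(1/\delta)$.

**Lemma 3.** *The following statements hold w.h.p. In the first two, $\delta\le1/2$, $A$ has rank $M$, and $P$ is the projection onto its row space.*

1. *For all $S$ with $|S|=\ell M$, $0<\ell\le1$,*
$$
\|I_SP\|/\sqrt\delta\le1+\sqrt{2\ell L}+C\big(\sqrt{\ell\log(e/\ell)}+\sqrt\delta\,L\big). \tag{4}
$$
2. *For all $v$ in the row space,*
$$
\sqrt N\|v\|_\infty\ge(\sqrt{2L}-C)\|v\|. \tag{5}
$$
3. *Fix $m_0>0$. For any $b$ and any positive precisions, let $T_b$ be $\Pi^{(1)}_{bb}$ or $I-\Pi^{(1)}_{bb}$, and suppose $\operatorname{tr}T_b=n_ba$ with $a\in[m_0,1/2]$. Then, for all diagonal $0\preceq F\preceq I$ with $\operatorname{tr}F\le n_ba+1$,*
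$$
\|F^{1/2}T_b^{1/2}\|\le\sqrt a\,\big(\sqrt{2\log(1/a)}+C\big). \tag{6}
$$

The proof is in Appendix B.

### B. Instability of the Lasso under the AT condition

In the Lasso model, the fixed-point equations give
$$
h_{1x}=\hat Q_{1x}\hat x+\gamma s,\qquad h_{2x}=\hat Q_{2x}\hat x-\gamma s,\qquad
s=A^\top(y-A\hat x)/\gamma\in\partial\|\hat x\|_1. \tag{7}
$$
Thus $\hat x$ is a Lasso minimizer. Let $S$ be its support, let $A_S$ be the corresponding columns of $A$, and put $\ell=|S|/M$. Then $\alpha=\ell\delta$ and $E=I_S\oplus1$.

For row-orthogonal $A$, the precision equations and (1) give
$$
\hat Q_{2x}=\hat Q_{1z}=\frac1\ell-1,\quad \hat Q_{1x}=\frac{\alpha\hat Q_{2x}}{1-\alpha},\quad T^{(1)}=\ell P,\quad \Lambda=\ell\,\frac{1-\delta}{1-\alpha}. \tag{8}
$$
Regular fixed points correspond exactly to minimizers with $0<|S|<M$ and $|s_i|<1$ off $S$. All of them have $\Lambda<1$. Our first result describes their stability.

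**Theorem 1.** *Consider the Lasso model with row-orthogonal $A$ and $\delta\le1/2$.*

**(a)** *Almost surely, a regular fixed point has $r\ge1$ if and only if $\|A_S\|^2\ge2\delta(1-\alpha)(1+\Lambda)$. In that case,*
$$
\|A_S\|^2=\delta(1-\alpha)(1+r)(1+\Lambda/r). \tag{9}
$$
*If $r>1$, then for any positive initial precisions, the initial vectors $h_{1x}$ from which VAMP converges to this fixed point form a Lebesgue null set.*

**(b)** *W.h.p., simultaneously for all $y$ and $\gamma$, every regular fixed point satisfies*
$$
\Big|\sqrt r-\sqrt{2\Lambda\log(1/\delta)}\Big|\le C .
$$

**(c)** *Fix $\varepsilon>0$ and an actual prior with finite, nonzero second moment. There is $\delta_0>0$ such that, for $\delta<\delta_0$ and any actual channel, w.h.p. every regular fixed point, for every $\gamma$, satisfies*
$$
r<1\ \text{ if }\ \Lambda\le\frac{1-\varepsilon}{2\log(1/\delta)},\qquad\quad
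r>1\ \text{ if }\ \Lambda\ge\frac{1+\varepsilon}{2\log(1/\delta)} .
$$

**(d)** *Almost surely, for every $y\in\{\pm1\}^M$, each support size $1,\dots,M-1$ occurs at a regular fixed point for an open interval of $\gamma$.*

Part (d) shows that, for the sign measurements of [1], changing $\gamma$ moves $\Lambda$ across $(0,1)$ in steps of order $1/M$.

*Proof of (a).* The variance sector of (2) contributes the eigenvalue $\Lambda<1$. In the mean sector, the restriction of $\varphi_u(\ell P)$ to $S$ has eigenvalues
$$\varphi_u(0)+\big(\varphi_u(\ell)-\varphi_u(0)\big)\lambda,$$
where $\lambda$ runs over the eigenvalues of $A_S^\top A_S$. Equating this to $\alpha$, and using $\Lambda=(\ell-\alpha)/(1-\alpha)$, gives
$$
\lambda=\delta(1-\alpha)(1+u)(1+\Lambda/u).
$$
The right side increases for $u\ge1$. Lemma 2 now yields the criterion and (9).

Next fix the initial precisions and suppose $r>1$. Along a trajectory converging to the fixed point, the sign pattern of $\hat x_1$ is eventually constant. Only countably many pattern sequences can therefore occur.

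Each such sequence determines all precisions and makes the update of $h_{1x}$ affine. If the support at step $j$ is $S_j$, the linear part of that step is a nonzero multiple of
$$(\delta-P)(I_{S_j}-|S_j|/N).$$
It is invertible, because the iteration is defined only when $0<|S_j|<N$. For large $j$, it equals the mean-sector matrix of (2) times a scalar tending to one. Since $r>1$, the products of these linear parts are unbounded. The initial vectors that follow this sequence and stay bounded thus lie in a proper affine subspace. ∎

*Proof of (b).* The vector $s$ in (7) lies in the row space. It satisfies $\|s\|_\infty=1$ and $\|I_Ss\|^2=|S|$. Hence (5) gives
$$
\frac{\|A_S\|}{\sqrt\delta}=\frac{\|I_SP\|}{\sqrt\delta}\ge\frac{\|I_Ss\|}{\sqrt\delta\,\|s\|}\ge\sqrt\ell\,(\sqrt{2L}-C). \tag{10}
$$
Together with (4), this shows that $\|A_S\|/\sqrt\delta=\sqrt{2\ell L}+O(1)$.

Put $R=\|A_S\|^2/(\delta(1-\alpha))$. By (a), either $r<1$ and $R<4$, or $r+1\le R\le r+3$. In both cases $|\sqrt r-\sqrt R|\le2$. The factors $1-\alpha$ and $\Lambda/\ell$ are $1+O(\delta)$, and $\delta\sqrt L$ is bounded. The claim follows. ∎

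Parts (c) and (d) are proved in Appendix C.

Formula (9) shows what the AT calculation leaves out. If $S$ were independent of $A$, then $\|A_S\|^2$ would converge to the edge $\delta(1-\alpha)(1+\sqrt\Lambda)^2$ of the Jacobi ensemble [17]. This is the value of the right side of (9) at $r=\sqrt\Lambda$, the rate predicted in [1]. The Lasso, however, selects the columns most correlated with its residual. By (10), these columns share a common direction, which creates a large negative eigenvalue of $J$.

This does not contradict [1], which follows random perturbations in the large system limit. Such perturbations have a vanishing component along any one direction.

*Other spectra.* The effect also occurs for other well-conditioned matrices, including i.i.d. Gaussian ones. Let $\delta\le1/2$ and let $AA^\top$ have condition number $\kappa$. A regular Lasso fixed point still has
$$\Lambda=\frac{\langle t^2\rangle-\alpha^2}{\alpha(1-\alpha)}<1,$$
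while w.h.p. all such fixed points satisfy
$$
r\ge(\ell/\kappa)(\sqrt{2L}-C)_+^2-8 .
$$
To see this, put $\nu=\|I_ST^{(1)}I_S\|/\alpha$. Since $T^{(1)}\succeq(\ell/\kappa)P$, the bound on $\|I_SP\|$ in (10) gives $\nu\ge(\ell/\kappa)(\sqrt{2L}-C)_+^2$. For $u>1$, concavity gives
$$\varphi_u(t)\ge \frac t{1+u}-\frac{2\alpha}{u-1}\qquad(0\le t\le1).$$
If $\nu\ge8$, the top eigenvalue of $E^{1/2}\varphi_u(T)E^{1/2}$ is therefore at least $\alpha$ at $u=\nu-5$. It tends to zero as $u\to\infty$. Continuity and Lemma 2 give $r\ge\nu-5$.

### C. A matching upper bound

Our second result shows that the example is extremal among log-concave models.

**Theorem 2.** *Fix $\delta>0$ and $m_0>0$, and let the singular values of $A$ be arbitrary. W.h.p., the following hold simultaneously for all $y$, all log-concave postulated models, all $\beta\in(0,\infty]$, and all regular fixed points.*

**(a)** *If $m\ge m_0$, then $r\le C\log(1/m)$.*

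**(b)** *If the postulated channel is Gaussian and $m_0\le\alpha\le1/2$, then*
$$
\sqrt r\le\sqrt{2\log(1/\alpha)}+C .
$$

By Theorem 1(b) and (d), the Lasso with $|S|=\lfloor M/2\rfloor$ attains the order in (a) as $\delta\to0$. With $|S|=M-1$, it attains (b) up to the additive constant.

*Proof of (b).* Put
$$\nu=\|(E^{(1)})^{1/2}T^{(1)}(E^{(1)})^{1/2}\|/\alpha.$$
For $u>1$, the concave function $\varphi_u$ lies below its tangent at $\alpha$:
$$\varphi_u(t)\le\frac{t-\alpha}{(1-\alpha)u}.$$
Since $\tau\le\alpha$, this gives
$$
\varphi_u(T)\preceq\frac{T^{(1)}\oplus0}{(1-\alpha)u}.
$$
Lemma 2 implies $r\le\max\{1,\nu/(1-\alpha)\}$. By (6), $\sqrt\nu\le\sqrt{2\log(1/\alpha)}+C$. The factor $(1-\alpha)^{-1/2}$ changes this bound by at most an additive constant. ∎

Part (a) is proved in Appendix D.

### D. Damping

Suppose each new message $(h_{kb},\hat Q_{kb})$ is replaced by $\rho_k$ times its new value plus $1-\rho_k$ times its previous value, where $\rho_1,\rho_2\in(0,1]$. The fixed points do not change.

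**Corollary 1.** *Under the assumptions of Lemma 2, the damped Jacobian at a regular fixed point has spectral radius below one if and only if*
$$
r<(2/\rho_1-1)(2/\rho_2-1).
$$

*Proof.* Eliminate one message from the linearized recursion. The damped eigenvalues $\zeta$ are the roots of
$$
(\zeta-1+\rho_1)(\zeta-1+\rho_2)=\rho_1\rho_2\mu\zeta,
$$
where $\mu$ runs over the eigenvalues of $J$. This is the two-parameter form of Young's relation for successive over-relaxation [18].

If $|\zeta|\ge1$, then $|\zeta-1+\rho_k|\ge\rho_k|\zeta|$, so $|\mu|\ge1$. By Lemma 2, only $\mu=-u\le-1$ matters. The corresponding monic quadratic is positive at $1$ and has constant term in $[0,1)$. Its roots lie in the open unit disc exactly when it is also positive at $-1$, that is, when
$$\rho_1\rho_2u<(2-\rho_1)(2-\rho_2).\qquad ∎$$

Theorems 1 and 2 now give our third result. Take the worst case over log-concave priors, temperatures, spectra and data, with a Gaussian postulated channel and mean slope $\alpha$. As $N\to\infty$ and then $\alpha\to0$, the critical damping factor is
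$$
\frac{1+o(1)}{\log(1/\alpha)}\quad\text{if one message is damped},\qquad
(1+o(1))\sqrt{\frac2{\log(1/\alpha)}}\quad\text{if }\rho_1=\rho_2 .
$$

## V. Summary and conclusion

The AT condition cannot serve as a sufficient condition for the stability of mismatched VAMP, even for the Lasso with a row-orthogonal matrix. For a fixed actual prior and small $\delta$, the critical index is asymptotic to $1/(2\log(1/\delta))$. Rotational invariance also limits the instability of log-concave models to order $\log(1/m)$.

The sharp threshold is asymptotic in $\delta$, and we make no instability claim at the value $\delta=0.4$ used in [1]. Our positive results are local. For non-Gaussian postulated channels, the best constant in Theorem 2(a) and the damping law remain open.

## Appendix A. Derivation of the linearization

### A. Two one-dimensional inequalities

Let $v$ have density proportional to $e^{-W}$, where $W(v)-v^2/2$ is convex. For every polynomial $f$,
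$$
\operatorname{Var}f\le(\mathbb Ef')^2+\tfrac12\operatorname{Var}f'. \tag{11}
$$
The case $\mathbb Ef'=0$ is due to [14], and we follow that argument.

By smoothing the Moreau envelope of $W-v^2/2$, we may assume that $W$ is smooth and $W''$ is bounded. All moments converge under this approximation. The function
$$w(v)=e^{W(v)}\int_v^\infty(f-\mathbb Ef)e^{-W}$$
has polynomial growth and solves $W'w-w'=f-\mathbb Ef$. Integration by parts and the Poincaré inequality $\operatorname{Var}w\le\mathbb Ew'^2$ give
$$
\operatorname{Var}f=\mathbb Ef'w=\mathbb E[w'^2+W''w^2]\ge2\operatorname{Var}w+(\mathbb Ew)^2 .
$$
Using $\operatorname{Var}f=2\mathbb Ef'w-\operatorname{Var}f$, we obtain
$$
\operatorname{Var}f\le\big[2\,\mathbb Ef'\,\mathbb Ew-(\mathbb Ew)^2\big]+\big[2\operatorname{Cov}(f',w)-2\operatorname{Var}w\big].
$$
Completing the two squares proves (11).

Next, if $\mathbb Ev=0$ and $\operatorname{Var}v=1-\epsilon$, then
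$$
\tfrac12\operatorname{Var}(v^2)\ge1-C\epsilon\log(e/\epsilon). \tag{12}
$$
By Caffarelli's theorem [19], the increasing map that transports a standard Gaussian $Z$ to $v$ is $1$-Lipschitz. We may thus write $v=Z-\psi(Z)$, with $0\le\psi'\le1$ and $\mathbb E\psi=0$. The Gaussian Poincaré inequality gives $\mathbb E\psi'\le\epsilon$, and then $\mathbb E\psi^2\le\epsilon$. Truncating $Z^2$ at $4\log(e/\epsilon)$ gives $\mathbb EZ^2\psi'\le C\epsilon\log(e/\epsilon)$.

Gaussian integration by parts and Cauchy–Schwarz now yield
$$
\tfrac12\operatorname{Cov}(v^2,Z^2)=\mathbb E[Z(Z-\psi)(1-\psi')]
=1-\mathbb EZ^2\psi'-\mathbb E\psi'+\mathbb EZ\psi\psi'\ge1-C\epsilon\log(e/\epsilon).
$$
If $a$ denotes the left side, then $\tfrac12\operatorname{Var}(v^2)\ge a^2\ge2a-1$. This proves (12).

### B. Proof of Lemma 1 for finite $\beta$

The messages $\theta_k=\beta(h_{kb},\hat Q_{kb})_b$ are natural parameters for the statistics $(b,-\|b\|^2/2)_{b\in\{x,z\}}$. Let $\Phi_1$, $\Phi_2$ and $\Phi_0$ be the log partition functions of, respectively, the factorized distribution, the Gaussian distribution on $z=Ax$, and a product of two isotropic Gaussians. Each half of the iteration is the map
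$$
\theta_k\mapsto(\nabla\Phi_0)^{-1}(\nabla\Phi_k(\theta_k))-\theta_k .
$$

At a fixed point, all three distributions have means $\hat b$ and average variances $\sigma_b^2=\chi_b/\beta$. Change the statistics affinely to
$$
\frac{b-\hat b}{\sigma_b},\qquad\frac{\|b-\hat b\|^2}{\sigma_b^2\sqrt{2n_b}} . \tag{13}
$$
Their covariance under the isotropic Gaussians is $I$. Let $C_1,C_2$ be their covariances under the other two distributions. Then $J$ is similar to $(C_2-I)(C_1-I)$. It is therefore similar to $XG$, with
$$
E=\boldsymbol\alpha C_1,\qquad \Pi=(I-\boldsymbol\alpha)^{1/2}C_2(I-\boldsymbol\alpha)^{1/2}.
$$

Under the Gaussian distribution on $z=Ax$, the vector $((\beta\hat Q_{2b})^{1/2}(b-\hat b))_b$ has the stated projection as its covariance. Its third moments vanish. The squared norms of its blocks have covariance $2\|\Pi^{(1)}_{bb'}\|_F^2$. This proves part 3.

Under the factorized distribution, the coordinates are independent and have potentials that are $\beta\hat Q_{1b}$-strongly convex. In particular,
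$$E_b^{(1)}=\operatorname{diag}(\hat Q_{1b}g'_{1b}).$$
Take a linear combination of the statistics (13), with coefficients $(a,a_0)\in\mathbb R^{n_b}\oplus\mathbb R$. Apply the rescaled inequality (11) to each coordinate and sum. The variance is at most
$$\frac{\|a\|^2+a_0^2}{\beta\hat Q_{1b}\sigma_b^2}=\frac{\|a\|^2+a_0^2}{\alpha_b}.$$
Hence $E\preceq I$.

Let $v_i=(\beta\hat Q_{1b})^{1/2}(b_i-\hat b_i)$. The variances of the $v_i$ have mean $\alpha_b$, and
$$E_b^{(2)}=\big\langle\tfrac12\operatorname{Var}(v_i^2)\big\rangle/\alpha_b.$$
Inequality (12) and the concavity of $\epsilon\log(e/\epsilon)$ give the bound on $1-E_b^{(2)}$. For the Gaussian channel, the factorized law of $z$ is itself an isotropic Gaussian, so $E_z=\alpha_zI$.

### C. Proof of Lemma 1 for $\beta=\infty$

Use coordinates $(k,\hat Q)$, where $k=h-\hat Q\hat b$ and $\hat b$ is the estimate at the fixed point. The Gaussian half of the iteration does not depend on $\beta$. After scaling the two sectors by $\sqrt{\chi_b}$ and $-\chi_b\sqrt{n_b/2}$, its derivative is therefore $C_2-I$, as above.

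The optimality condition for the denoiser gives
$$g(h+\epsilon g(h,\hat Q),\hat Q+\epsilon)=g(h,\hat Q).$$
Thus $\partial_{\hat Q}g+gg'=0$, and differentiation in $h$ gives $\partial_{\hat Q}g'+gg''=-g'^2$.

The factorized half is
$$k_2=(\hat b_1-\hat b)/\chi_{1b}-k_1,\qquad \hat Q_2=1/\chi_{1b}-\hat Q_1.$$
At the fixed point, the preceding identities give
$$
\frac{\partial k_2}{\partial k_1}=\frac{\operatorname{diag}(g')}{\chi_b}-I,\qquad
\frac{\partial k_2}{\partial\hat Q_1}=0,\qquad
\frac{\partial\hat Q_2}{\partial\hat Q_1}=\frac{\langle g'^2\rangle}{\chi_b^2}-1 .
$$
So $J$ is block triangular with respect to the two sectors. Deleting its off-diagonal block preserves its eigenvalues and gives the matrix $E$ of part 2. Convexity gives $0\le e\le1$, and therefore $\alpha_b\le E_b^{(2)}\le1$. This proves part 1. ∎

## Appendix B. Uniform estimates for Haar matrices

Let $W$ be a $k\times n$ standard Gaussian matrix with $k\le n$. Let $B$ be a fixed matrix with $n$ rows, let $\mathcal K$ be a compact set of unit vectors, and let $h$ be a standard Gaussian vector. We use the following Gaussian comparison bounds [20], [21]:
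$$
\mathbb E\|WB\|\le\|B\|_F+\sqrt k\|B\|,\qquad
\mathbb E\,s_{\min}(W)\ge\sqrt n-\sqrt k,
$$
$$
\mathbb E\min_{\|a\|=1}\max_{v\in\mathcal K}a^\top Wv\ge\mathbb E\max_{v\in\mathcal K}h^\top v-\sqrt k. \tag{14}
$$
We also use Gaussian concentration: a $1$-Lipschitz function of $W$ exceeds its mean by $u$ with probability at most $e^{-u^2/2}$.

Any $k$ fixed rows of an $n\times n$ Haar matrix $V$ are distributed as $(WW^\top)^{-1/2}W$. Fix $S$ with $|S|=k$, and put $f=\|I_SVB\|$ and $w=\sqrt k+u$. With probability at least $1-2e^{-u^2/2}$,
$$(\sqrt n-w)f\le\|B\|_F+\|B\|w.$$
Using $f\le\|B\|$, and then substituting the resulting bound once more, we obtain
$$
\sqrt nf\le\|B\|_F+2\|B\|w,\qquad
\sqrt nf\le\|B\|_F+\|B\|w+\frac w{\sqrt n}\big(\|B\|_F+2\|B\|w\big). \tag{15}
$$
Take $u^2=2k\log(en/k)+\sqrt n$. A union bound then gives (15) for all $S$, except with probability $2ne^{-\sqrt n/2}$.

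*Proof of (4).* Take $B$ to be a coordinate projection of rank $M$. Uniformly in $\ell\le1$,
$$
w/\sqrt M\le\sqrt\ell+\sqrt{2\ell L+2\ell\log(e/\ell)}+o_N(1).
$$
The second bound in (15) gives (4).

*Proof of (5).* The row space has the law of the range of $W^\top$, with $k=M$ and $n=N$. Define $\vartheta$ by $\Pr(|Z|>\vartheta)=\delta$, so that $\vartheta=\sqrt{2L}+O(1)$. Let $\mathcal K$ be the set of $M$-sparse unit vectors.

The right side of (14) is at least $\sqrt M(\vartheta-1-o_N(1))$. Also, $a^\top Wv\le\sqrt M\|W^\top a\|_\infty$ for $v\in\mathcal K$. By concentration, w.h.p. every unit vector $a$ satisfies
$$
\|W^\top a\|_\infty\ge\vartheta-1-o_N(1),\qquad \|W^\top a\|\le\sqrt N(1+\sqrt\delta+o_N(1)).
$$
Since $\vartheta\sqrt\delta$ is bounded, (5) follows.

*Proof of (6).* In the bases $V,U$, the entries of $\Pi^{(1)}$ are constants or are among $t_i$, $1-t_i$ and $\sqrt{t_i(1-t_i)}$. Here
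$$t_i=\frac{\lambda_i}{q+\lambda_i},\qquad q=\hat Q_{2x}/\hat Q_{2z},$$
and the $\lambda_i$ are the eigenvalues of $A^\top A$.

Every $t_i$ is nonincreasing in $q$. Discretizing $\sum_it_i$ therefore gives a deterministic set of $O(N^3)$ values of $q$ that approximates all the $t_i$ within $N^{-2}$. The blocks of $\Pi^{(1)}$ are then approximated within $N^{-1}$ in operator norm. It suffices to take a union bound over this net.

The function $\|T_b^{1/2}FT_b^{1/2}\|$ is convex and increasing in $F$. It is thus bounded by its maximum over $F=I_S$ with $|S|=k=\lceil n_ba\rceil+1$. Apply the second bound in (15), with $B$ the diagonal form of $T_b^{1/2}$. We have $\|B\|\le1$, $\|B\|_F\le\sqrt k$, and
$$w/\sqrt k\le\sqrt{2\log(1/a)}+C.$$
Since $\sqrt a\log(1/a)$ is bounded, (6) follows. ∎

## Appendix C. The critical line of the Lasso

### A. Proof of Theorem 1(c)

By (8), $\Lambda/\ell\to1$ as $\delta\to0$. For small $\delta$, part (a) and (4) give $r<1$ when $2\ell L\le0.1$. Part (a) and (10) give $r>1$ when $2\ell L\ge5$.

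In the remaining range, $\Lambda\to0$, and the threshold in (a) is $(2+o(1))\delta$. It therefore suffices to show, for each small fixed $\eta>0$, that
$$
\|A_S\|^2/\delta=1+2\ell L+O(\sqrt\eta)+o(1)\qquad\text{when }0.1\le2\ell L\le5. \tag{16}
$$
In this subsection, $o(1)$ denotes a quantity bounded by a deterministic function of $\delta$ that vanishes as $\delta\to0$. This function may depend on $\eta$ and the actual prior. For each small fixed $\delta$, the bounds hold w.h.p., uniformly in $\gamma$. Put $k_*=5M/(2L)$, so that $|S|\le k_*$.

**Step 1: sparse vectors.** We claim that
$$
c\sqrt\delta\|v\|\le\|Av\|\le4\sqrt\delta\|v\|\qquad\text{for all $k_*$-sparse }v. \tag{17}
$$
The upper bound follows from (4). For a fixed unit vector $v$ and $a<1$, we have [22]
$$\Pr(\|Av\|^2\le a\delta)\le(ea)^{M/2}.$$
Take $a=e^{-9}$, and take a $\sqrt a/8$-net of the unit sphere on each support of size $\lfloor k_*\rfloor$. For small $\delta$, these nets contain at most $e^{3M}$ points in total. A union bound, combined with the upper bound, proves the lower bound.

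**Step 2: the direction of the data.** If $y=0$, there is no regular fixed point. On that event, replace $y$ by a fixed nonzero vector. Put
$$\xi=A^\top y/\|y\|,\qquad \bar x=x_0/\|x_0\|.$$
Given $x_0$, the law of $(A,y)$ is invariant under right rotations of $A$ that fix $x_0$. Hence
$$
\xi=c_0\bar x+\sqrt{1-c_0^2}\,\omega,\qquad |c_0|\le\|A\bar x\|\le2\sqrt\delta,
$$
where $\omega$ is uniform on the unit sphere of $\bar x^\perp$.

The finite second moment of the prior gives $\max_{|S'|\le M}\|I_{S'}\bar x\|=o(1)$. The empirical law of $\sqrt N\omega$ converges to the standard Gaussian law, together with its second moment. With $\vartheta$ as in Appendix B, we have $\mathbb E(|Z|-\vartheta)_+^2\le2\delta/\vartheta^2$. Consequently,
$$
\|I_S(\xi-\omega)\|=o(\sqrt\delta),\qquad \big\|(|\omega|-\vartheta/\sqrt N)_+\big\|=o(\sqrt\delta). \tag{18}
$$
For small $\delta$, the set
$$S_0=\{i:\sqrt N|\omega_i|\ge(1-\eta)\vartheta\}$$
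has at most $\delta^{1-2\eta}N$ elements.

**Step 3: the residual is nearly parallel to the data.** Let $\bar s=s/\|s\|$ and $d=P\hat x=\|y\|\xi-\gamma s$. Since $s^\top d=\|\hat x\|_1\ge0$, we have $\|d\|\le\|y\|$. By (17), (18) and (5),
$$
\xi^\top d=\xi^\top\hat x\le\frac{\vartheta\|\hat x\|_1}{\sqrt N}+o(1)\|d\|,\qquad
\bar s^\top d=\frac{\|\hat x\|_1}{\|s\|}\ge(1-o(1))\frac{\vartheta\|\hat x\|_1}{\sqrt N}.
$$
Since $\bar s^\top d\le\|d\|$, it follows that
$$
\tfrac12(\|y\|+\gamma\|s\|)\,\|\xi-\bar s\|^2=(\xi-\bar s)^\top d\le o(1)\|y\|.
$$
Thus $\|\xi-\bar s\|=o(1)$. This difference lies in the row space, and $\|I_SP\|\le4\sqrt\delta$. With (18), we obtain
$$\|I_S(\omega-\bar s)\|=o(\sqrt\delta).$$

On $S$, every entry of $\bar s$ has modulus at least $(1-o(1))\vartheta/\sqrt N$. Each index in $S\setminus S_0$ therefore contributes at least $(\eta\vartheta/2)^2/N$ to $\|I_S(\omega-\bar s)\|^2$. The same lower bound on the entries, together with the upper bound supplied by (18), determines $\|I_S\xi\|$. We conclude that
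$$
|S\setminus S_0|=o(1)\,k_*,\qquad \|I_S\xi\|^2=\delta\,(2\ell L+o(1)). \tag{19}
$$

**Step 4: the remaining directions.** By (19), $S$ belongs to
$$
\mathcal F=\{S':|S'|\le k_*,\ |S'\setminus S_0|\le\eta k_*\}.
$$
This family is determined by $(x_0,\xi)$. For small $\delta$,
$$
\log|\mathcal F|\le k_*\log\frac{e\delta^{1-2\eta}N}{k_*}+\eta k_*\log\frac{eN}{\eta k_*}\le8\eta M .
$$

Let $P'=P-\xi\xi^\top$ and $H=\{\bar x,\xi\}^\perp$. Given $(x_0,\xi)$, the compression of $P'$ to $H$ has a rotationally invariant law. Its eigenvalues lie in $[0,1]$, and its trace lies in $[M-2,M-1]$.

Given these eigenvalues $p_i$, a fixed unit vector $v\in H$ has $v^\top P'v$ distributed as $\sum_ip_ih_i^2/\|h\|^2$, with $h$ standard Gaussian. Bernstein's inequality gives, for fixed $a\in(0,1)$ and large $N$,
$$
\Pr(|v^\top P'v-\delta|>a\delta)\le Ce^{-ca^2M}.
$$
For each $S'\in\mathcal F$, project $\mathbb R^{S'}$ onto $H$ and take a $1/4$-net of the unit sphere of the image. Each net has at most $9^{k_*}=e^{o(1)M}$ points. A union bound with $a=C\sqrt\eta$ shows that
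$$\|P'v\|^2=\delta(1+O(\sqrt\eta))\|v\|^2$$
on all these subspaces.

Now let $v$ be a unit vector supported on $S$. Write
$$v=v_H+(\xi^\top v)\xi+(\bar x'^\top v)\bar x',$$
where $v_H\in H$ and $\bar x'$ is the unit vector along $\bar x-c_0\xi$. Both scalar coefficients are $o(1)$. Moreover, $P'\xi=0$ and $\|P'\bar x'\|\le3\sqrt\delta$. Hence
$$
\|Av\|^2=(\xi^\top v)^2+\|P'v\|^2=(\xi^\top v)^2+\delta\big(1+O(\sqrt\eta)+o(1)\big).
$$
Maximizing over $v$ and using (19) proves (16). ∎

### B. Proof of Theorem 1(d)

Almost surely, every $M$ columns of $A$ are independent, and no system $A_{S'}^\top v=\sigma$ with $|S'|>M$ and $\sigma\in\{\pm1\}^{S'}$ has a solution. These properties hold for Gaussian matrices and are preserved by invertible left multiplication.

The Lasso residual is unique. Thus $S'=\{i:|s_i|=1\}$ is well defined, contains $S$, and has at most $M$ elements. It follows that the minimizer is unique and continuous in $\gamma$.

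The point $y/\gamma$ belongs to
$$
\{v:A_{S'}^\top v=s_{S'}\}+\operatorname{range}A_S,
$$
which is an affine subspace of codimension $|S'|-|S|$. There are finitely many such subspaces.

For $y$ outside a finite union of proper linear subspaces, the ray $\{y/\gamma:\gamma>0\}$ misses those of codimension at least two, and meets each one of codimension one at most once. We may also require that $y$ lie in no span of $M-1$ columns. Since $U$ is Haar, all $y\in\{\pm1\}^M$ meet these requirements almost surely.

For such $y$, we have $S'=S$ except at finitely many $\gamma$, where $|S'|=|S|+1$. Near any $\gamma$, all supports lie between $S$ and $S'$. The support size therefore changes by at most one between consecutive intervals. It equals $0$ for large $\gamma$. It equals $M$ for small $\gamma$, because $\|y-A\hat x\|\le\gamma\sqrt N$. Every intermediate size thus occurs on an open interval, and (7) and (8) give a regular fixed point there. ∎

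## Appendix D. The upper bound for general channels

We prove Theorem 2(a). Write $L_m=\log(1/m)$, and define
$$
(F_b,T_b)=\begin{cases}(E_b,\ I-\Pi^{(1)}_{bb}),&\alpha_b\le1/2,\\ (I-E_b,\ \Pi^{(1)}_{bb}),&\alpha_b>1/2.\end{cases}
$$
Both $F_b^{(1)}$ and $T_b$ have trace $n_bm_b$. Moreover,
$$G_b=\pm\frac{F_b-m_b}{m_b(1-m_b)},\qquad X^{(1)}_{bb}=\pm(m_b-T_b).$$

Let $\Gamma=\bigoplus_b2(I+F_b/m_b)$. Then $-\Gamma\preceq G\preceq\Gamma$, so $\|\Gamma^{-1/2}G\Gamma^{-1/2}\|\le1$. Since $X$ has no entries between the two sectors,
$$
r\le\|\Gamma^{1/2}X\Gamma^{1/2}\|\le\sum_{j=1,2}\big\|(\Gamma^{(j)})^{1/2}X^{(j)}(\Gamma^{(j)})^{1/2}\big\|. \tag{20}
$$

**Variance sector.** Since $\Pi^{(1)}$ is a projection, for either $b$ we have
$$\|\Pi^{(1)}_{xz}\|_F^2=\operatorname{tr}\Pi^{(1)}_{bb}(I-\Pi^{(1)}_{bb})\le n_b\alpha_b(1-\alpha_b).$$
Also, $1-\alpha_b\le\Pi^{(2)}_{bb}\le1$. Hence $|X^{(2)}_{bb'}|\le\sqrt{\alpha_b\alpha_{b'}}$. Part 1 of Lemma 1 gives $\alpha_b\Gamma_b^{(2)}\le CL_m$. The term $j=2$ in (20) is therefore at most $CL_m$.

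**Mean sector.** Put $Y_b=(F_b^{(1)}/m_b)^{1/2}$, so that $\Gamma_b^{(1)}=2(I+Y_b^2)$. By (6), $\|Y_bT_bY_b\|\le CL_m$. Since $m_b\|\Gamma_b\|\le3$, the diagonal blocks contribute at most $CL_m$.

Let $O=X^{(1)}_{xz}$. The off-diagonal block has norm at most
$$
2\big(\|O\|+\|Y_xO\|+\|OY_z\|+\|Y_xOY_z\|\big).
$$
We have $OO^\top\preceq T_x$ and $O^\top O\preceq T_z$. The first three terms are thus at most $C\sqrt{L_m}$.

The square of the last term is convex and increasing in each $F_b^{(1)}$ separately. It therefore suffices to prove
$$
\|I_{S_x}OI_{S_z}\|\le C\sqrt{m_xm_z}\,L_m\qquad\text{whenever }|S_b|=k_b=\lceil n_bm_b\rceil. \tag{21}
$$
Suppose $k_z\le k_x$. The other case follows by exchanging the roles of $U$ and $V$.

At each point of the net in Appendix B, $O=V\Sigma U^\top$ with deterministic $\Sigma$. Condition on $U$. Apply the first bound in (15) to $B=\Sigma U^\top I_{S_z}$, which has rank at most $k_x$, and take
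$$
u^2=2k_x\log(eN/k_x)+2k_z\log(eM/k_z)+\sqrt N .
$$
This choice permits a union bound over both sets, their sizes, and the net. Passing from the net to arbitrary precisions adds an error $O(N^{-1})$, which is negligible because $m\ge m_0$.

For the sizes in (21), we have $w^2\le Ck_xL_m$. Using (6), we conclude that
$$
\|I_{S_x}OI_{S_z}\|\le C\sqrt{m_xL_m}\,\|OI_{S_z}\|+O(N^{-1})\le C\sqrt{m_xm_z}\,L_m .
$$
This proves (21), and (20) gives $r\le CL_m$. ∎
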